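# Optimal risk curves of signed gradient methods: quantifying the limits of preconditioning on power-law data

Claude

*Autonomous unpublished manuscript*

**Abstract.** signSGD learns from one bit per coordinate of each stochastic gradient. Xiao, Marshall, Agarwala and Paquette computed its risk curves in linear regression and found a convergence time governed by an average condition number. We ask how much of this cost comes from the update rule and how much from the signs themselves. For $d$ random features of data with power-law exponent $\alpha>1$ and a random target, we determine the least risk that any method can reach from $n$ signed gradients. In units of the noise variance, and up to logarithms of $d$, it is $\min\{1,d^{\gamma}/n\}$ with

$$\gamma=\min\Big\{\frac{\alpha^2+1}{\alpha+1},\,2\Big\}.$$

Unsigned gradients achieve the exponent $1$. Convergent signSGD cannot beat the exponent $\alpha$ under any deterministic preconditioning, schedule or averaging. The optimal method decodes the signs nonlinearly and changes character at $\alpha=1+\sqrt2$. We also give covariances with bounded spectrum on which no signed method improves the condition-number dependence of signSGD.

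## 1 Introduction

Sign-based optimizers are cheap to run and to communicate, and they are a common theoretical stand-in for Adam. The simplest of them is signSGD (Bernstein et al., 2018).

Xiao et al. (2025) derived deterministic risk curves for signSGD in high-dimensional linear regression. They found that the sign preconditions the data covariance $K$ by a diagonal matrix, giving a matrix $\overline K$, and that it reshapes the gradient noise. By their Theorem 4, the risk relaxes within order $d\,\bar\kappa(\overline K)$ steps, where $\bar\kappa$ is the average condition number. When the eigenvectors of $K$ are random, the diagonal preconditioner does little. They single out non-diagonal covariances and non-diagonal preconditioning for further study.

It is not clear what could be gained there. A learner who knows $K$ may multiply the signs by any matrix, store them, or process them nonlinearly. To find out how far $d\,\bar\kappa(\overline K)$ can be lowered, one needs a bound that covers all of these options.

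We give such a bound, together with a method that matches it (the setting is in Section 2). Our contributions are as follows.

- We find the optimal risk curve on power-law random features, up to logarithms. The factor $\bar\kappa$ can be lowered to $\min\{\bar\kappa^{\alpha/(\alpha+1)},d\}$ and no further (Section 3).
- We show that preconditioning and averaging convergent signSGD recovers none of this polynomial gain. The gain comes from two nonlinear effects, *decoding* and *probing* (Section 4).
- We construct covariances with bounded spectrum on which $d\,\bar\kappa(\overline K)$ is optimal among all signed methods, up to an absolute constant (Section 4.4).

Recent scaling laws (Kim et al., 2026; Wang et al., 2026) and the signSGD lower bound of Tao et al. (2026) concern the signSGD iteration itself. Lower bounds that count communicated bits (Barnes et al., 2020; Acharya et al., 2021) cover all methods, but in Euclidean problems they show no loss beyond a constant at $d$ bits per sample. Appendix D discusses earlier work further and credits the techniques we borrow.

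## 2 Problem Setup

We study one-pass linear regression with batch size one and loss $\mathcal L(\theta,x,y)=(\langle x,\theta\rangle-y)^2/2$. Write $\sigma$ for the entrywise sign. The signed gradient at $\theta_k$ on a fresh sample is

$$g_k=\sigma\big(\nabla_\theta\mathcal L(\theta_k,x_k,y_k)\big)=\sigma(x_k)\,\sigma(\langle x_k,\theta_k\rangle-y_k),$$

and signSGD is the rule $\theta_{k+1}=\theta_k-\eta_kg_k$. The risk is $\mathcal R(\theta)=\frac12(\theta-\theta_*)^{T}K(\theta-\theta_*)$.

**Assumption 1.** The data are $x\sim N(0,K)$ with $K\in\mathbb R^{d\times d}$ positive definite and $d\ge2$. The labels are $y=\langle x,\theta_*\rangle+\epsilon$, with independent noise $\epsilon\sim N(0,v^2)$ and $v>0$. The target satisfies $\mathcal R(0)\le v^2/2$.

As in Theorem 4 of Xiao et al., the noise is Gaussian and the initial risk is bounded in terms of the noise level.

**Definition 1.** A *signed method* knows $K$ and $v$. At step $k$ it chooses a query $\theta_k$ as an arbitrary, possibly randomized, function of $g_1,\dots,g_{k-1}$, and receives $g_k$. After $n$ steps it outputs an estimate $\hat\theta_n$.

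This covers any preconditioner or momentum applied after the sign, as well as majority vote among workers with one sample each. Memory and computation are unrestricted.

**Definition 2.** Let $\mathcal R_n^{\max}$ be the infimum over signed methods of $\sup_{\theta_*}\mathbb E\,\mathcal R(\hat\theta_n)$. Define $\mathcal R_n^{\rm avg}$ in the same way, but with $K^{1/2}\theta_*$ uniform on the sphere of radius $\rho$ and the supremum taken over $\rho\le v$.

Thus $\mathcal R_n^{\rm avg}\le\mathcal R_n^{\max}\le v^2/2$. Following Xiao et al., we set

$$D=\sqrt{\operatorname{diag}K},\qquad \overline K=D^{-1}K,\qquad K_\sigma=\tfrac\pi2\,\mathbb E[\sigma(x)\sigma(x)^T],\qquad \bar\kappa(M)=\frac{\operatorname{Tr}M}{d\,\lambda_{\min}(M)}.$$

The matrix $K_\sigma$ is the entrywise arcsine of $D^{-1}KD^{-1}$. Eigenvalues $\lambda_j$ are listed in decreasing order.

Our main example is the covariance of the power-law random features model (Paquette et al., 2024).

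**Assumption 2.** Let $\alpha>1$ and $N\ge2d$. We have $K_{ij}=a_i^T\Lambda a_j$, where $a_1,\dots,a_d$ are independent $N(0,I_N)$ vectors and $\Lambda=\operatorname{diag}(h_1,\dots,h_N)$ with $h_j=j^{-\alpha}$.

Equivalently, the coordinates of a sample are $\langle a_i,w\rangle$ for a latent vector $w\sim N(0,\Lambda)$. The eigenvectors of $K$ are uniformly random. Under this assumption, $d$ is taken large in terms of $\alpha$, and $\tilde O,\tilde\Theta$ hide powers of $\log d$ that depend only on $\alpha$. With high probability $\bar\kappa(\overline K)=\tilde\Theta(d^{\alpha-1})$; see Lemma 5.

## 3 Optimal risk curves

The analysis of signSGD needs only the mean and covariance of the signs, and the arcsine law provides both. A general method can use their whole joint law, which consists of $2^d$ orthant probabilities with no closed form. The optimal risk nevertheless has a simple description.

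**Theorem 1 (Main Theorem, part 1).** *Under Assumptions 1 and 2, with probability $1-O(1/\log d)$ over $a_1,\dots,a_d$, simultaneously for all $n\ge1$,*

$$\mathcal R_n^{\rm avg}=\tilde\Theta\Big(v^2\min\Big\{1,\frac{d^{\gamma(\alpha)}}{n}\Big\}\Big),\qquad \gamma(\alpha)=\begin{cases}\dfrac{\alpha^2+1}{\alpha+1},&1<\alpha\le1+\sqrt2,\\[2mm] 2,&\alpha\ge1+\sqrt2.\end{cases}$$

*The worst-case risk $\mathcal R_n^{\max}$ obeys the same lower bound for all $n$, and the same upper bound for $n\ge d^3$.*

Up to logarithms, $d^{\gamma}=d\min\{\bar\kappa^{\alpha/(\alpha+1)},d\}$ with $\bar\kappa=\bar\kappa(\overline K)$. Note that $1<\gamma(\alpha)<\alpha$.

The proof passes through a quantity defined for every covariance.

**Definition 3 (Sign dimension).** Let $z=K^{-1/2}x$, $s=\sigma(x)$ and $\hat z(s)=\mathbb E[z\mid s]$. Set

$$J=\mathbb E[\hat z\hat z^T],\qquad d_\sigma(K)=\min_{0\le m\le d}\Big\{m^2+\sum_{j>m}\lambda_j(J^{-1})\Big\}.$$

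The matrix $J$ records the fraction of variance in each direction that the signs explain.

**Remark 1.** Put $d_{\rm lin}(K)=\operatorname{Tr}(K^{-1}DK_\sigma D)$. Lemma 1 shows that $J$ is invertible and that

$$d\le d_\sigma\le\min\{d^2,d_{\rm lin}\},\qquad d_{\rm lin}\le\tfrac\pi2\,d\,\bar\kappa(\overline K).\tag{1}$$

**Theorem 2 (Main Theorem, part 2).** *There are absolute constants $c,C>0$ such that, under Assumption 1:*

*(i) $\mathcal R_n^{\rm avg}\le Cv^2d_\sigma/n$ for all $n$, and $\mathcal R_n^{\max}\le Cv^2d_\sigma/n$ for $n\ge d^3$.*

*(ii) $\mathcal R_n^{\rm avg}\ge cv^2d_\sigma/n$ for $n\ge d^2$.*

*(iii) For all $n$,*

$$\mathcal R_n^{\rm avg}\ge cv^2\min\Big\{1,\ \frac{d^2}{n},\ \frac{d}{n\,\lambda_{\lceil d/2\rceil}(J)}\Big\}.$$

Given Theorem 2, the work in Theorem 1 lies in estimating the spectrum of $J$ from both sides.

## 4 Comparing signSGD to the optimal signed method

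As a baseline, suppose the gradients are unsigned. Averaging $-K^{-1}\nabla_\theta\mathcal L(0,x_k,y_k)$ then gives expected risk at most $v^2(2d+1)/(2n)$. Under Assumption 2, the coefficients of $v^2/n$ compare as follows, up to logarithms.

| Method | General $\alpha>1$ | $\alpha=2$ | $\alpha=3$ |
|---|---|---|---|
| Unsigned, preconditioned | $d$ | $d$ | $d$ |
| Optimal signed method | $d^{\gamma(\alpha)}$ | $d^{5/3}$ | $d^2$ |
| Convergent linear signed method (lower bound) | $d^\alpha$ | $d^2$ | $d^3$ |

We first justify the last row. We then describe the two effects that separate it from the middle row.

### 4.1 Preconditioning and averaging

Call a signed method *linear* if its queries $\theta_1,\theta_2,\dots$ and outputs $\hat\theta_1,\hat\theta_2,\dots$ are affine functions of the signs received so far, with nonrandom matrix coefficients. The coefficients may depend on $K$ and on time, so schedules, full-matrix preconditioners and iterate averaging are all allowed. Call the method *convergent* if $\sum_k\mathbb E[\mathcal R(\theta_k)^3]<\infty$.

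**Theorem 3.** *Let Assumption 1 hold, with $\theta_*$ drawn from any law that has a density. Every convergent linear method satisfies*

$$\liminf_{n\to\infty}\ n\,\mathbb E\,\mathcal R(\hat\theta_n)\ge\tfrac\pi4v^2d_{\rm lin}(K).$$

*Under Assumption 2, $d_{\rm lin}(K)=\tilde\Theta(d^\alpha)$ with probability $1-O(1/d)$.*

The right side is the classical limiting variance of averaged stochastic approximation (Polyak and Juditsky, 1992). For $K=I$ it equals $\pi^2v^2d/8$, which agrees with the optimally scheduled isotropic ODE of Xiao et al.

### 4.2 Decoding

We explain the exponent informally here; the proof is in Appendix B.

Describing the latent vector $w$ to accuracy $\tau$ takes about $\tau^{-2/(\alpha-1)}$ coordinates. Given that description, about $d\tau$ signs remain undetermined. The two counts balance at

$$\tau=d^{-\beta},\qquad\beta=\frac{\alpha-1}{\alpha+1}.$$

So each sign can be predicted from the others, except with probability about $\tau$. Subtracting the prediction lowers the noise variance in that coordinate from $1$ to $\tau$. The cost falls from $d^\alpha$ to $d^{\alpha-\beta}=d^{(\alpha^2+1)/(\alpha+1)}$.

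A prediction made from $m$ signs also cancels part of the signal, in up to $m$ directions. We control this loss by using every dyadic value of $m$. The lower bound shows that no other processing of the signs saves more than the factor $\tau$.

### 4.3 Probing

Away from the optimum, the mean of a single sign depends on the current risk. Signed gradients therefore contain noisy function values. These determine any $m$ chosen directions of the target at cost $m^2$, whatever the conditioning. This is the first term in $d_\sigma$.

For $\alpha<1+\sqrt2$, it suffices to probe about $\sqrt d$ directions and decode the rest. For $\alpha>1+\sqrt2$, decoding costs more than $d^2$, and probing every direction is optimal.

### 4.4 Setups where the rate of signSGD cannot be improved

Decoding helps because the signs are redundant. If a constant fraction of the eigenvalues are comparable to the largest, the redundancy is worth only a constant factor.

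**Theorem 4.** *Let Assumption 1 hold and let $\kappa\ge1$. Build $K$ as in Assumption 2 with $N=2d$, but take $h_j=1/d$ for $j\le d/4$ and $h_j=1/(\kappa d)$ otherwise. For $d$ above an absolute constant, with probability at least $0.9$, the spectrum of $K$ lies in $[c/\kappa,C]$, we have $\bar\kappa(\overline K)\asymp\kappa$, and*

$$\mathcal R_n^{\rm avg}\asymp v^2\min\Big\{1,\frac{d\min\{\kappa,d\}}n\Big\}\qquad\text{for all }n.$$

*All constants are absolute.*

For fixed $\kappa$, these matrices have uniformly random eigenvectors and a spectrum bounded above and below, as in the setting of Xiao et al. On them, every signed method needs order $d\,\bar\kappa(\overline K)$ steps to bring the risk below a small constant multiple of $v^2$.

## 5 Discussion

On the covariances above, non-diagonal preconditioning has to come before the sign. Whitening the data first gives $d_\sigma(I)\le\pi d/2$. Once the sign has been taken, no computation restores this rate.

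The lower bounds do not apply to Adam, Lion or error feedback, which all have access to unsigned gradients. They are proved for batch size one and Gaussian label noise. On the upper side, we have not optimized the logarithms or studied the cost of computing $\hat z$. For $n<d^3$, our matching upper bound is proved for random targets only.

## Overview of supplementary material

Appendix A proves Theorem 2. Appendix B proves Theorem 1; its key steps are Lemmas 7 and 8, which bound the information in the signs from above and below. Appendix C proves Theorems 3 and 4. Appendix D describes related work.

## A Proof of Main Theorem, part 2

We use the coordinates $u=K^{1/2}\theta/v$ and write $\xi=u-u_*$. Then $|u_*|\le1$ and $\mathcal R=v^2|\xi|^2/2$. A query at $u$ returns

$$g=s\,\sigma(\langle z,\xi\rangle-\zeta),\qquad\zeta\sim N(0,1)\text{ independent of }z.$$

Let $e_i$ be the $i$-th row of $D^{-1}K^{1/2}$, which is a unit vector. By the arcsine law, the $i$-th coordinate of $g$ has mean

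$$\mathbb E\,g^i=\frac2\pi\arcsin\frac{\langle e_i,\xi\rangle}{\sqrt{1+|\xi|^2}}.\tag{2}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Since $\phi(t)=\operatorname{Cov}(\zeta,1_{\zeta>t})$, Cauchy–Schwarz gives

$$\phi^2\le\Phi(1-\Phi).\tag{3}$$

### A.1 The information in a signed gradient

**Lemma 1.** *The matrix $F=K^{-1/2}JK^{-1/2}$ is the Fisher information of $\sigma(x+\mu)$ about $\mu$ at $\mu=0$, and it is positive definite. If $T:\{\pm1\}^d\to\mathbb R^d$ and $M$ is the Jacobian of $\mu\mapsto\mathbb E\,T(\sigma(x+\mu))$ at $0$, then*

$$MF^{-1}M^T\preceq\mathbb E[T(s)T(s)^T].\tag{4}$$

*Moreover, (1) holds.*

*Proof.* Differentiating the Gaussian density shows that the score is $S=\mathbb E[K^{-1}x\mid s]=K^{-1/2}\hat z$. Hence $\mathbb E[SS^T]=F$ and $M=\mathbb E[TS^T]$. The statistic $T=\sqrt{\pi/2}\,Ds$ has $M=I$, which forces $F\succ0$. In general, $MF^{-1}S$ is the least-squares projection of $T$ onto $S$, and this gives (4).

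For that same statistic, (4) reads $F^{-1}\preceq DK_\sigma D$, so $\operatorname{Tr}J^{-1}\le d_{\rm lin}$. Taking $m=0$ and $m=d$ gives the upper bound on $d_\sigma$. The lower bound follows from $J\preceq I$. Finally, $\overline K$ is similar to $D^{-1/2}KD^{-1/2}$ and has trace $\operatorname{Tr}D$. Therefore

$$d_{\rm lin}\le\frac{\operatorname{Tr}(D^{1/2}K_\sigma D^{1/2})}{\lambda_{\min}(\overline K)}=\frac\pi2\,d\,\bar\kappa(\overline K).\qquad\square$$

**Lemma 2.** *At any query, the Fisher information of $g$ about $u_*$ is at most $4(J+E)$ in the Loewner order, for some $E\succeq0$ depending on $\xi$ with $\operatorname{Tr}E\le1$.*

*Proof.* Put $p_s=\mathbb E[\Phi(\langle z,\xi\rangle)\mid s]$. By symmetry, $g$ equals a given pattern $s$ with probability $2\,\mathbb P(s)p_s$. The information is therefore $2\,\mathbb E[\nabla p_s\nabla p_s^T/p_s]$. Writing $\phi$ for $\phi(\langle z,\xi\rangle)$, we have

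$$\nabla p_s=\mathbb E[\phi\mid s]\,\hat z+r_s,\qquad r_s=\mathbb E[\phi\,(z-\hat z)\mid s].$$

A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb, 1976). Hence $|r_s|^2\le\mathbb E[\phi^2\mid s]$. Also $\mathbb E[\phi\mid s]^2\le\mathbb E[\phi^2\mid s]\le p_s$ by (3). The claim follows with $E=\mathbb E[r_sr_s^T/p_s]$. $\square$

### A.2 Lower bounds

*Proof of Theorem 2(ii) and (iii).* Give $u_*$ the density proportional to $(1-|u|^2)_+^2$. This is a mixture of uniform laws on spheres, so its Bayes risk is at most $\mathcal R_n^{\rm avg}$. By conditioning on the method's randomness, we may assume the method is deterministic.

Since $|u_*|^2\sim\mathrm{Beta}(d/2,3)$, the Fisher information of the prior is $2(d+4)I\preceq10d\,I$. The scores of successive queries are martingale differences, so their informations add.

The van Trees inequality says that the mean squared error matrix dominates the inverse of the sum of the prior information and the mean sample information (Gill and Levit, 1995). Its hypotheses hold here: the prior is $C^1$ with compact support, and the finitely many transcripts have smooth positive probabilities. By Lemma 2,

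$$\mathbb E|\hat u-u_*|^2\ge\operatorname{Tr}\big(10d\,I+4n(J+E)\big)^{-1}\ge\sum_{j=1}^d\frac1{10d+4n(\lambda_j+E_{jj})},\tag{5}$$

for some $E\succeq0$ with $\operatorname{Tr}E\le1$. Here $\lambda_j=\lambda_j(J)$, and $E$ is written in the eigenbasis of $J$.

Keep the terms with $j\ge\lceil d/2\rceil$. By Cauchy–Schwarz their sum is at least

$$\frac{d^2/4}{10d^2+4nd\lambda_{\lceil d/2\rceil}+4n},$$

which proves (iii).

Now let $n\ge d^2$ and set $t_j=(10/d+4E_{jj})/14$, so that $\sum_jt_j\le1$. The right side of (5) is at least $\frac1{14n}\sum_j(\lambda_j+t_j)^{-1}$. Suppose exactly $m$ indices have $t_j>\lambda_j$. These contribute at least $m^2/2$ to the sum, by Cauchy–Schwarz. The other indices contribute at least $\frac12\sum_{j>m}\lambda_j(J^{-1})$. This proves (ii). $\square$

### A.3 A matching method

**Lemma 3 (Probing).** *Let $Q$ be an orthogonal projection of rank $m$. With $n\ge1$ queries one can compute $\tilde u$ such that $\mathbb E|\tilde u-Qu_*|^6\le C(m^2/n)^3$ whenever $|u_*|\le1$.*

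*Proof.* If $m=0$ or $n<6m$, take $\tilde u=0$. Otherwise let $P$ project onto $e_1^\perp$. By (2), a query at $u$ satisfies

$$q(u):=\tan\big(\tfrac\pi2\mathbb E\,g^1\big)=\frac{\langle e_1,u-u_*\rangle}{\sqrt{1+|P(u-u_*)|^2}}.$$

Thus $\delta(u):=q(u+e_1)-q(u)=(1+|P(u-u_*)|^2)^{-1/2}$. For any unit vector $h$,

$$\langle h,u_*\rangle=\frac{\delta(-h)^{-2}-\delta(h)^{-2}}4-\langle h,e_1\rangle\frac{q(0)}{\delta(0)}.$$

This formula uses the means of $g^1$ at the six points $\{0,\pm h\}+\{0,e_1\}$. At these points $|q|\le3$, and the three values of $\delta$ are at least $5^{-1/2}$. On this range the formula is a Lipschitz function of the six means, with an absolute constant.

Extend it to a Lipschitz function on $\mathbb R^6$. Insert empirical means formed from $\lfloor n/(6m)\rfloor$ queries at each point. The resulting error has $L^6$ norm at most $C\sqrt{m/n}$. Repeat this over an orthonormal basis of the range of $Q$, and add the squared errors in $L^3$. $\square$

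**Lemma 4 (Decoding).** *There is a map $B:\mathbb R^d\to\mathbb R^d$, with symmetric Jacobian satisfying $cI\preceq\nabla B\preceq I$ on $\{|\xi|\le2\}$, for which the following holds. Let $\Pi$ project onto a span of eigenvectors of $J$, and put $T(s)=\Pi J^{-1}\hat z(s)$ and $V=\operatorname{Tr}(\Pi J^{-1})$. Then*

$$\mathbb E|T(g)|^2=V,\qquad\mathbb E\,T(g)=\Pi B(\xi)+b(\xi),\qquad|b(\xi)|^2\le CV|\xi|^6.$$

*If $\xi$ is uniform on a sphere about $0$, then also $\mathbb E|b(\xi)|^2\le6V/d^3$.*

*Proof.* The map $T$ is odd, so $\mathbb E|T(g)|^2=\mathbb E|T(s)|^2=V$. The signs depend only on $\omega=z/|z|$, which is independent of $|z|$. Hence $\mathbb E|z|\cdot\mathbb E[T\omega^T]=\mathbb E[Tz^T]=\Pi$. Moreover,

$$\mathbb E\,T(g)=\mathbb E[T(s)\Psi_\xi(\omega)],\qquad\Psi_\xi(\omega)=\mathbb E[2\Phi(\langle z,\xi\rangle)-1\mid\omega].$$

The function $\Psi_\xi$ is odd, bounded by $1$, and invariant under rotations fixing $\xi$. Separate its linear spherical harmonic:

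$$\Psi_\xi=\mathbb E|z|\,\langle\omega,B(\xi)\rangle+\psi_\xi,\qquad B(\xi)=\frac d{\mathbb E|z|}\mathbb E\big[\omega\,(2\Phi(\langle z,\xi\rangle)-1)\big].$$

This gives the stated formula with $b=\mathbb E[T\psi_\xi]$.

We have $|2\Phi(t)-1-2\phi(0)t|\le C|t|^3$. So $\Psi_\xi$ is within $C|\xi|^3$ of a linear function in $L^2$, and $\|\psi_\xi\|\le C|\xi|^3$. Cauchy–Schwarz gives the first bound on $b$.

The remainder $\psi_\xi$ contains only harmonics of degree $l\ge3$. These spaces have dimension $N_l\ge d(d-1)(d+4)/6\ge d^3/6$. For $f\in L^2(S^{d-1})$ with harmonic components $f_l$, the Funk–Hecke formula gives

$$\mathbb E_\xi\langle f,\psi_\xi\rangle^2=\sum_{l\ge3}\frac{\|f_l\|^2\,\|(\psi_\xi)_l\|^2}{N_l}\le\frac{6\|f\|^2}{d^3}.$$

Summing over the coordinates of $T$ gives the second bound.

Finally,

$$\nabla B(\xi)=\frac{2d}{\mathbb E|z|}\,\mathbb E\Big[\phi(\langle z,\xi\rangle)\frac{zz^T}{|z|}\Big]\preceq2\phi(0)I\preceq I.$$

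Let $h$ be a unit vector and $|\xi|\le2$. With probability at least $0.3$ we have $|\langle z,h\rangle|\ge\frac12$, $|\langle z,\xi\rangle|\le4$ and $|z|\le2\sqrt d$. Hence $h^T\nabla B\,h\ge c$. $\square$

*Proof of Theorem 2(i).* We may assume $n\ge3$. Let $m$ attain the minimum in Definition 3, and let $\Pi$ project onto the top $d-m$ eigenvectors of $J$. Then $d_\sigma=m^2+V$. The method has three stages, each with at most $\lfloor n/3\rfloor$ queries.

1. If $n<d^3$, set $u_0=0$. Otherwise apply Lemma 3 with $Q=I$, and let $u_0$ be the projection of the result onto the unit ball.
2. Query $\lfloor n/3\rfloor$ times at $u_0$, and let $\bar T$ be the average of $T(g)$.
3. Apply Lemma 3 with $Q=I-\Pi$ to obtain $\tilde u$.

Output a minimizer $\hat u$ over the unit ball of

$$\ell(u)=|\Pi B(u_0-u)-\bar T|+|(I-\Pi)u-\tilde u|.$$

Put $h=\hat u-u_*$ and $\Delta=B(u_0-u_*)-B(u_0-\hat u)$. The bounds on $\nabla B$ give

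$$c|h|^2\le\langle h,\Delta\rangle\le|h|\big(|\Pi\Delta|+|(I-\Pi)h|\big)\le2|h|\,\ell(u_*).$$

By Lemmas 3 and 4,

$$\mathbb E|\hat u-u_*|^2\le C\Big(\frac{V+m^2}n+\mathbb E|b(u_0-u_*)|^2\Big).$$

If $n<d^3$ and $u_*$ is uniform on a sphere, the last term is at most $6V/d^3\le6V/n$. If $n\ge d^3$, then for every $u_*$ it is at most $CV(d^2/n)^3\le CV/n$. $\square$

## B Proof of Main Theorem, part 1

Constants in this appendix may depend on $\alpha$. Write $A=(a_1,\dots,a_d)$, $s_i=\sigma(\langle a_i,w\rangle)$, $\beta=\frac{\alpha-1}{\alpha+1}$ and $\tau_m=m^{-\beta}$. Probabilities include the randomness of $A$ unless they are conditioned on it.

We write $X\preccurlyeq Y$ if for every $Q>0$ there is a $C$ such that $\mathbb P(X>(\log d)^CY)\le d^{-Q}$ for large $d$. All such bounds are uniform in $m$ and $N$.

### B.1 Preliminary estimates

**Lemma 5.** *(a) For independent $w,\tilde w\sim N(0,\Lambda)$, each of $|w|$, $1/|w|$ and $1/\sin\angle(w,\tilde w)$ is $\preccurlyeq1$. Consequently $D_{ii}^{\pm1}\preccurlyeq1$, and there is an integer $L=\tilde O(1)$ with*

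$$\mathbb E|\cos\angle(w,\tilde w)|^{2L}\le d^{-10}.\tag{6}$$

*(b) Let $(h_j)$ be any positive nonincreasing sequence. Let $K'\preceq K$ be the matrix obtained by setting $h_1=h_2=0$. With probability $1-O(1/d)$,*

$$\lambda_{\min}(K')\ge c\,d\,h_{2d},\qquad\lambda_{\lceil d/3\rceil}(K)\le C\sum_{j>d/4}h_j,\qquad\lambda_{\lceil d/2\rceil}(J)\le C\,\frac{\operatorname{Tr}F}d\sum_{j>d/4}h_j.\tag{7}$$

*Proof.* (a) Since $\operatorname{Tr}\Lambda\le C$, Gaussian concentration gives $|w|\preccurlyeq1$. Let $j=\lceil\log^2d\rceil$. Using only the first $j$ coordinates, the squared distance from $w$ to the line $\mathbb R\tilde w$ is at least $j^{-\alpha}$ times a $\chi^2_{j-1}$ variable. That variable exceeds $j/2$ except with probability $e^{-cj}$. This bounds $1/|w|$ and $1/\sin\angle(w,\tilde w)$. The entry $D_{ii}=|\Lambda^{1/2}a_i|$ has the law of $|w|$. Inequality (6) follows from $\cos^{2L}\le e^{-L\sin^2}$.

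(b) For $M\ge d$, the singular values of an $M\times d$ standard Gaussian matrix lie in $[\sqrt M-\sqrt d-t,\sqrt M+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Applying this to the latent coordinates $3,\dots,2d$ gives the first bound.

The latent coordinates $j\le d/4$ contribute a matrix of rank at most $d/4$ to $K$. By Chebyshev's inequality, the remainder has trace at most $2d\sum_{j>d/4}h_j$ with probability at least $1-2/d$. This gives the second bound.

The third follows from $\lambda_{i+j-1}(K^{1/2}FK^{1/2})\le\lambda_i(K)\lambda_j(F)$ and $\lambda_j(F)\le\operatorname{Tr}F/j$. $\square$

### B.2 The size of a sign cell

For $2\le m\le d$, let $e^{-H_m}$ be the conditional probability, given $A$, of the observed pattern $s_{\le m}$. Define $H'_m$ in the same way, conditioning on $(A,w_1,w_2)$. Let $w'$ be a conditionally independent copy of $w$ given $(A,s_{\le m})$, and set $\vartheta_m=\angle(w,w')$. The conditional law of $(w,w')$ given $A$ depends only on $a_1,\dots,a_m$.

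**Lemma 6.** *We have $H_m\preccurlyeq m\tau_m$, $H'_m\preccurlyeq m\tau_m$ and $\vartheta_m\preccurlyeq\tau_m$.*

*Proof.* Let $k=\lceil m\tau_m\rceil=\lceil m^{2/(\alpha+1)}\rceil$, so that $\sum_{j>k}j^{-\alpha}\le C\tau_m^2$. Form $q$ by rounding the first $k$ coordinates of $w$ to $d^{-2}\mathbb Z$ and setting the rest to zero. Gaussian concentration and Lemma 5(a) give $|w-q|/|w|\preccurlyeq\tau_m$.

Given $w$, the events $\sigma(\langle a_i,w\rangle)\ne\sigma(\langle a_i,q\rangle)$ are independent, and each has probability at most $|w-q|/|w|$. By the Chernoff bound, the number of them with $i\le m$ is $\preccurlyeq m\tau_m$.

Fix $Q$. Let $\mathcal S$ be the set of patterns within Hamming distance $r=m\tau_m(\log d)^C$ of the pattern of some grid point in $[-d,d]^k$. This set depends only on $A$. For suitable $C$, it contains $s_{\le m}$ with probability at least $1-d^{-Q}$. Its size satisfies

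$$\log|\mathcal S|\le k\log(3d^3)+r\log(m+1)=\tilde O(m\tau_m).$$

Under either conditioning, the members of $\mathcal S$ with probability below $d^{-Q}/|\mathcal S|$ have total probability at most $d^{-Q}$. This proves the first two claims.

Given $A$, the pair $(w,w')$ has density $e^{H_m}1\{\text{same pattern}\}$ with respect to an independent pair $(w,\tilde w)$. Two vectors at angle $\vartheta$ share a pattern with probability $(1-\vartheta/\pi)^m$ over $A$. Hence

$$\mathbb E\,e^{m\vartheta_m/\pi-H_m}=\mathbb E\Big[\big(1-\angle(w,\tilde w)/\pi\big)^m e^{m\angle(w,\tilde w)/\pi}\Big]\le1.$$

By Markov's inequality, $m\vartheta_m/\pi\le H_m+Q\log d$ except with probability $d^{-Q}$. $\square$

### B.3 Upper bound on the information

The next lemma limits every decoder. A cell of large Gaussian measure is wide in many directions, so it cannot pin down a fresh random projection.

**Lemma 7.** *Let $\mathcal E$ be the event $\lambda_{\min}(K')\ge cd^{1-\alpha}$ from (7). Then $\mathbb E[1_{\mathcal E}\operatorname{Tr}F]=\tilde O(d^{1+\beta})$.*

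*Proof.* By symmetry it suffices to show that $\mathbb E[1_{\mathcal E}F_{dd}]=\tilde O(d^\beta)$.

Write $\langle a_d,w\rangle=t+X$, where $t=a_{d1}w_1+a_{d2}w_2$. Let $f$ and $p$ be the density and distribution function of $X$ given $\mathcal G=(A,s_{<d},w_1,w_2)$. Put $\iota=f^2/(p(1-p))$. Given $\mathcal G$, shifting the last coordinate by $\mu_d$ makes its sign negative with probability $p(-t-\mu_d)$. Applying Cauchy–Schwarz to each term of $F_{dd}=\sum_s(\partial_{\mu_d}\mathbb P_\mu(s))^2/\mathbb P(s)$ gives

$$F_{dd}\le\mathbb E[\iota(-t)\mid A].$$

*A crude bound.* Given $A$, $w_1$, $w_2$ and the values $\langle a_i,w\rangle$ for $i<d$, the variable $X$ is Gaussian with a fixed variance of at least $\lambda_{\min}(K')$. By (3) and the concavity of $\sqrt{p(1-p)}$,

$$\iota\le Cd^{\alpha-1}\qquad\text{on }\mathcal E.\tag{8}$$

By Lemma 6, there is an integer $j\ge3$ with $j=\tilde O(d^{2/(\alpha+1)})$ and $\mathbb P(H'_{d-1}>j)\le d^{-\alpha}$. By (8), the event $H'_{d-1}>j$ contributes $O(1/d)$. We work on its complement, which does not involve $a_d$.

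*Averaging the threshold.* Neither $\iota$ nor $\mathcal E$ depends on $(a_{d1},a_{d2})$. Averaging over this pair makes $t$ Gaussian with variance $w_1^2+w_2^2$. So the average of $\iota(-t)$ is at most $(w_1^2+w_2^2)^{-1/2}\int\iota$.

Change variables to $p$. Use $f\le\|f\|_\infty$ where $\min\{p,1-p\}\ge d^{-\alpha}$, and use (8) elsewhere. On $\mathcal E$ this gives

$$\int\iota=\int_0^1\frac f{p(1-p)}\,dp\le C\|f\|_\infty\log d+C.\tag{9}$$

*The width of the cell.* Given $\mathcal G$, the vector $(w_l/\sqrt{h_l})_{l>2}$ is a standard Gaussian conditioned on a convex set of measure $e^{-H'_{d-1}}$. Let $\varsigma_l$ be the eigenvalues of its covariance. Its relative entropy with respect to the standard Gaussian equals $H'_{d-1}$. Since Gaussians maximize entropy at fixed covariance,

$$\tfrac12\sum_l(\varsigma_l-1-\log\varsigma_l)\le H'_{d-1}\le j.$$

Thus at most $11j$ of the $\varsigma_l$ are below $\frac12$. It follows that $\Sigma=\operatorname{Cov}((w_l)_{l>2}\mid\mathcal G)$ dominates $\frac12\operatorname{diag}(h_l)_{l>2}$ minus a matrix of rank at most $11j$. As $13j\le N$ for large $d$, interlacing gives $\lambda_j(\Sigma)\ge\frac12(13j)^{-\alpha}$.

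The density $f$ is log-concave, being a marginal of a log-concave law. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). Hence $\|f\|_\infty\le(a^T\Sigma a)^{-1/2}$, where $a=(a_{dl})_{l>2}$. The matrix $\Sigma$ does not depend on $a_d$, so

$$\mathbb E_a\|f\|_\infty\le\lambda_j(\Sigma)^{-1/2}\,\mathbb E\big[(\chi_j^2)^{-1/2}\big]\le Cj^{(\alpha-1)/2}=\tilde O(d^\beta).$$

Combine this with (9) and $\mathbb E(w_1^2+w_2^2)^{-1/2}<\infty$. $\square$

### B.4 Lower bound on the information

**Lemma 8.** *With probability $1-O(1/\log d)$, for all $4\le j\le d$,*

$$\lambda_j(F^{-1})=\tilde O\big(j^{-\beta}+d\,j^{-1-2\beta}\big).$$

*Proof.* Fix a power of two $m\in[2,d/2]$. Let $\Sigma_m=\mathbb E[\operatorname{Cov}(s\mid A,s_{\le m})\mid A]$.

*Subtracting a prediction.* For fixed $A$, apply (4) to

$$T=\sqrt{\pi/2}\,D\big(s-\mathbb E[s\mid A,s_{\le m}]\big).$$

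The subtracted term is a function of the first $m$ signs, so its mean responds only to $\mu_1,\dots,\mu_m$. Hence $M=I-M_0$ with $\operatorname{rank}M_0\le m$. On the kernel of $M_0^T$, inequality (4) bounds the quadratic form of $F^{-1}$ by that of $\frac\pi2D\Sigma_mD$. By the min–max principle,

$$\lambda_{2m}(F^{-1})\le\tfrac\pi2\|D\|^2\lambda_m(\Sigma_m).\tag{10}$$

It remains to show that $\Sigma_m$ is dominated by $\tilde O(\tau_m)I$ plus a positive semidefinite matrix of trace $\tilde O(d\tau_m^2)$.

The first $m$ rows and columns of $\Sigma_m$ vanish, so we consider indices $i,l>m$ only. With $(w,w')$ as in Section B.2, put $\Delta(a)=\sigma(\langle a,w\rangle)-\sigma(\langle a,w'\rangle)$. Then $\Sigma_m=\frac12G$, where $G_{il}=\mathbb E[\Delta(a_i)\Delta(a_l)\mid A]$.

Split $\Delta=\Delta^{\rm lo}+\Delta^{\rm hi}$ into its Hermite components in $a$ of degree at most $L$ and greater than $L$, with $L$ as in (6). Define $G^{\rm lo}$ and $G^{\rm hi}$ from these as $G$ was defined from $\Delta$. Then $\Sigma_m\preceq G^{\rm lo}+G^{\rm hi}$.

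Write $\frac2\pi\arcsin\rho=\sum_qc_q\rho^q$, where $c_q\ge0$ and $\sum_qc_q=1$. For two vectors with cosine $\rho$, the degree-$q$ components of their sign functions have inner product $c_q\rho^q$.

*Low degrees.* We have

$$\|\Delta^{\rm lo}\|^2=2\sum_{q\le L}c_q(1-\cos^q\vartheta_m)\le L\vartheta_m^2.$$

Each $a_i$ with $i>m$ is independent of $(w,w')$. Lemma 6 therefore gives $\mathbb E\operatorname{Tr}G^{\rm lo}=\tilde O(d\tau_m^2)$. By Markov's inequality, $\operatorname{Tr}G^{\rm lo}=\tilde O(d\tau_m^2)$ except with probability $(\log d)^{-2}$.

*High degrees, off the diagonal.* Let $\tilde\Delta$ be built from a conditionally independent copy $(\tilde w,\tilde w')$ of the pair, given $A$. For $i\ne l$,

$$\mathbb E(G^{\rm hi}_{il})^2=\mathbb E\langle\Delta^{\rm hi},\tilde\Delta^{\rm hi}\rangle^2.$$

The inner product is a signed sum of four terms. Each involves two independent $N(0,\Lambda)$ vectors and is bounded by the $L$-th power of their absolute cosine. By (6), the expectation is at most $16d^{-10}$. So the off-diagonal part of $G^{\rm hi}$ has Frobenius norm at most $1/d$, except with probability $16d^{-6}$.

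*The diagonal.* If $\Delta(a_i)\ne0$, then

$$|\langle a_i,w\rangle|\le Y_i:=|w|\,\Big|\Big\langle a_i,\frac w{|w|}-\frac{w'}{|w'|}\Big\rangle\Big|.$$

Independence and Lemmas 5 and 6 give $Y_i\preccurlyeq\tau_m$. Choose $\delta=\tilde O(\tau_m)$ with $\mathbb P(Y_i>\delta)\le d^{-10}$. Given $A$, we have $\langle a_i,w\rangle\sim N(0,D_{ii}^2)$, so

$$G_{ii}\le4\delta/D_{ii}+4\,\mathbb P(Y_i>\delta\mid A).$$

By Markov's inequality and Lemma 5(a), $\max_iG_{ii}=\tilde O(\tau_m)$ except with probability $O(1/d)$.

*Conclusion.* Since $G_{ii}^{\rm hi}\le2G_{ii}+2G_{ii}^{\rm lo}$ and $\tau_m\ge1/d$, the three estimates give

$$\Sigma_m\preceq\tilde O(\tau_m)I+G^{\rm lo}+2\operatorname{diag}G^{\rm lo},\qquad\text{hence}\qquad\lambda_m(\Sigma_m)=\tilde O\Big(\tau_m+\frac{d\tau_m^2}m\Big).$$

Take a union bound over the $O(\log d)$ values of $m$. For a given $j$, apply (10) with $2m\le j<4m$, using $\|D\|\preccurlyeq1$. $\square$

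### B.5 Proof of Theorem 1

By Lemma 7 and Markov's inequality, $\operatorname{Tr}F=\tilde O(d^{1+\beta})$ with probability $1-O(1/\log d)$. Then (7) gives

$$\lambda_{\lceil d/2\rceil}(J)=\tilde O(d^{1-\alpha+\beta}).$$

Since $\alpha-\beta=(\alpha^2+1)/(\alpha+1)$, Theorem 2(iii) gives the lower bound.

For the upper bound, (7) gives $\lambda_j(J^{-1})\le\lambda_j(F^{-1})/\lambda_{\min}(K)\le Cd^{\alpha-1}\lambda_j(F^{-1})$. Take $m=\lceil\sqrt d\rceil$ in Definition 3. By Lemma 8,

$$d_\sigma\le4d+\tilde O\Big(d^{\alpha-1}\sum_{\sqrt d<j\le d}\big(j^{-\beta}+d\,j^{-1-2\beta}\big)\Big)=\tilde O(d^{\alpha-\beta}),$$

because both parts of the sum are $O(d^{1-\beta})$. Also $d_\sigma\le d^2$. Theorem 2(i) and the trivial bound $v^2/2$ give the upper bounds.

Finally, for $\alpha>1$ we have $\alpha-\beta\le2$ exactly when $\alpha\le1+\sqrt2$. $\square$

## C Proofs of the comparison results

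### C.1 Proof of Theorem 3

We use the coordinates of Appendix A, with $K$ fixed. Let $M=\frac2\pi D^{-1}K^{1/2}$. By (2), the conditional mean of $g_k$ is $M\xi_k+O_K(|\xi_k|^3)$. Its conditional second moment is exactly $\frac2\pi K_\sigma$. Thus

$$Y_k:=u_k-M^{-1}g_k=u_*+\nu_k+r_k,$$

where the $\nu_k$ are martingale differences given $u_*$, and $|r_k|\le C_K|\xi_k|^3$. Since the method is convergent, $\sum_k\mathbb E|r_k|^2<\infty$ and

$$\mathbb E[\nu_k\nu_k^T]\to\Gamma:=\tfrac\pi2K^{-1/2}DK_\sigma DK^{-1/2}\succ0.$$

Fix $\delta\in(0,1)$ and a large $k_0$. By induction, each $g_k$ is an affine function of $Y_1,\dots,Y_k$. So $\hat u_n=Z+\sum_{k_0<k\le n}P_kY_k$, where $Z$ is a function of $g_{\le k_0}$ and the $P_k$ are nonrandom. Put $P=\sum_kP_k$. By convexity, $S:=\sum_k\operatorname{Tr}(P_k\Gamma P_k^T)\ge\operatorname{Tr}(P\Gamma P^T)/n$. We have

$$\hat u_n-u_*=\big(Z-(I-P)u_*\big)+\sum_kP_k\nu_k+\sum_kP_kr_k.$$

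The first two terms are orthogonal in $L^2$. The first has squared norm at least $c_0\|I-P\|_{\rm F}^2$, where $c_0=\lambda_{\min}(\mathbb E\operatorname{Cov}(u_*\mid g_{\le k_0}))$. This constant is positive, because $u_*$ has a density and $g_{\le k_0}$ takes finitely many values.

For $k_0$ large, independently of $n$, the second term has squared norm at least $(1-\delta)S$. By Cauchy–Schwarz, the third has squared norm at most $\delta^2(1-\delta)S$. Therefore

$$\mathbb E|\hat u_n-u_*|^2\ge(1-\delta)^3\Big(c_0\|I-P\|_{\rm F}^2+\frac{\operatorname{Tr}(P\Gamma P^T)}n\Big).$$

Along any subsequence on which $n\,\mathbb E|\hat u_n-u_*|^2$ is bounded, $P\to I$. Letting $\delta\to0$, the lower limit is at least $\operatorname{Tr}\Gamma=\frac\pi2d_{\rm lin}$. This is the first claim.

Now impose Assumption 2. Lemma 5 gives $d_{\rm lin}\le\frac\pi2\operatorname{Tr}K/\lambda_{\min}(K)=\tilde O(d^\alpha)$.

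For the lower bound, the off-diagonal entries of $D^{-1}KD^{-1}$ are cosines between independent $N(0,\Lambda)$ vectors. By (6), with probability $1-O(d^{-6})$ their $L$-th powers are all at most $1/(2d)$ in absolute value. By diagonal dominance, every entrywise power of order above $L$ then dominates $I/2$. The lower powers are positive semidefinite. Since $c_q\asymp q^{-3/2}$ for odd $q$,

$$K_\sigma\succeq\frac\pi4\sum_{q>L}c_q\,I\succeq cL^{-1/2}I.$$

Hence $d_{\rm lin}\ge cL^{-1/2}\min_iD_{ii}^2\operatorname{Tr}K^{-1}$. By (7), $\operatorname{Tr}K^{-1}\ge cd^\alpha$, and Lemma 5(a) completes the proof. $\square$

### C.2 Proof of Theorem 4

The singular value bound quoted in Lemma 5, $\chi^2$ concentration and (7) show that, with probability $1-O(1/d)$,

$$\|K\|\le C,\qquad K_{ii}\asymp1\ \text{for all }i,\qquad\lambda_{\min}(K)\asymp1/\kappa.$$

So $\bar\kappa(\overline K)\asymp\kappa$, and the upper bound follows from (1) and Theorem 2(i).

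For the lower bound, it suffices to prove $\mathbb E\,F_{dd}\le C$. Indeed, Markov's inequality and (7) then give $\lambda_{\lceil d/2\rceil}(J)\le C/\kappa$ with probability at least $0.95$, and Theorem 2(iii) applies.

Let $f$ and $p$ be the density and distribution function of $\langle a_d,w\rangle$ given $(A,s_{<d})$. They are smooth because $K\succ0$. A nonnegative $C^2$ function $q$ on $\mathbb R$ satisfies $q'^2\le2\|q''\|_\infty q$ (Glaeser, 1963). Apply this to $p$ and to $1-p$, and then use Fourier inversion:

$$\mathbb E\,F_{dd}=\mathbb E\frac{f(0)^2}{p(0)(1-p(0))}\le4\,\mathbb E\|f'\|_\infty\le\frac2\pi\int|t|\,\mathbb E|\hat f(t)|\,dt.\tag{11}$$

Let $w'$ be a conditionally independent copy of $w$ given $(A,s_{<d})$. Averaging over $a_d$ gives $\mathbb E|\hat f(t)|^2=\mathbb E\,e^{-t^2|w-w'|^2/2}$.

There are at most $2^d$ sign cells. Summing over them, for any $r>0$,

$$\mathbb E\,e^{-rt^2|w-w'|^2/2}\le2^d\sup_y\mathbb E\,e^{-rt^2|y-w|^2/2}\le2^d(1+rt^2/d)^{-\lfloor d/4\rfloor/2}.$$

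Take $r=d/48\ge1$. Jensen's inequality gives $\mathbb E|\hat f(t)|^2\le2^{48}(1+t^2/48)^{-5}$. The integral in (11) is therefore bounded by an absolute constant. $\square$

## D Relation to earlier work

The regression model, the matrices $\overline K$ and $K_\sigma$, and the benchmark $d\,\bar\kappa(\overline K)$ come from Xiao et al. (2025). Kim et al. (2026) study signSGD on the power-law random features model. Wang et al. (2026) observe experimentally that rotating the features reduces the advantage of signSGD. Hill and Slawski (2026) study regression from dithered one-bit data, with a Cramér–Rao bound in dimension one.

Several of our tools are borrowed.

- Expressing the Fisher information of a quantizer through the centroids of its cells, and then applying the van Trees inequality, is the approach of Barnes et al. (2020). They bound a trace uniformly over quantizers. We need the small eigenvalues for one particular quantizer.
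- Stein (2015) uses bounds of the form (4) for hard-limited Gaussian vectors.
- The advantage of nonlinear over linear reconstruction of a single vector from redundant quantized measurements is classical (Goyal et al., 1998; Jacques et al., 2013).
- The link between the entropy of labels and posterior disagreement in Lemma 6 follows Haussler et al. (1994).
- The cost $m^2$ of probing parallels the rate for derivative-free optimization of quadratics (Shamir, 2013).
- The Fourier average over projections in Appendix C.2 is the device of Kaufman (1968). The bound on entrywise powers in Appendix C.1 is standard for kernel matrices.

To our knowledge, the two-sided estimates in Lemmas 7 and 8, and the exponent $\gamma(\alpha)$ that they produce, are new.
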